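# The number of stages of high order rough variational integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rough variational integrators of Hu and Leok use only the increments of the driver, which caps their rate of convergence. We let the coefficients of their Type-II discrete action depend on the signature and determine what a higher rate costs. Consider Hamiltonian systems with drift, driven by $K$-dimensional geometric $\alpha$-Hölder rough paths, where $K\ge1$ and $\alpha\in(\frac13,\frac12]$ are fixed. Define $\Lambda>1$ by $\Lambda^{-1}+K\Lambda^{-\alpha}=1$. We prove that the least number of stages giving rate $r$ for all smooth Hamiltonians, in all state dimensions, is
$$\Lambda^r\exp\Big(-(1+o(1))\sqrt{2r\log\Lambda\,\log r}\Big),\qquad r\to\infty .$$
For polynomial Hamiltonians of degree at most $n\ge2$, it is $\Lambda^{(1-1/n)r}$ up to a power of $r$. The lower bounds hold for all Runge–Kutta methods, symplectic or not, and already on adjoint systems. Neither count is attainable if only the quadrature weights of the action depend on the path, since at least $c\Lambda^r/r$ stages are then needed.

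## 1 Introduction

For ordinary differential equations, symplectic integrators of high order need few stages: the $s$-stage Gauss method has order $2s$ [HLW06]. Symplecticity is also what makes a discrete adjoint return the exact gradient of a discrete cost [SS16]. Hu and Leok [HL26] extended the variational construction of such integrators [LZ11, HT18] to Rough Differential Equations (RDEs), obtaining Rough Symplectic Partitioned Runge–Kutta (RSPRK) methods. They observe that using increments alone creates an order barrier, and they pose the construction of higher order rough variational integrators as future work.

The order conditions for Runge–Kutta (RK) methods with path dependent coefficients are known [BB00, RR22], and were recently extended to controlled drivers [AFG26]. The concrete methods of [RR22, AFG26], like the symplectic methods of [HHW18], use only increments. Stochastic symplectic RK methods of low order appear in [WHX17, HT18]. Arbitrary order is available from generating functions, at the price of higher derivatives of the Hamiltonians [DAW14], and from classical tableaux when the vector fields are constant multiples of one field [DK17]. In general, one can replace the driver by a piecewise linear path with the same truncated signature, but the number of segments must then grow at least like the dimension of the signature group, cf. [AFS19].

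The aim of this paper is to find how far the barrier can be moved with a given number of stages. We know of no earlier determination of this trade-off. We assume that the truncated signature of each step is available, we do not restrict the state dimension, and we count stages rather than arithmetic operations.

**Main contributions.** In Propositions 3.1–3.2 we construct rough variational integrators of every order, with tableaux that are polynomial in the rescaled signature. For adjoint systems they can be made explicit (Corollary 3.3). In Propositions 4.3–4.4 we construct systems and rough paths on which every RK method with too few stages fails. The two sides meet in Theorem 5.1, which gives the formula in the abstract. In particular, the best methods have far fewer stages than there are independent signature entries to reproduce.

Theorem 5.2 treats polynomial Hamiltonians. The exponent is $1/2$ for quadratic and $2/3$ for cubic Hamiltonians, the classes containing the Kubo and Lorenz 96 examples of [HL26]. Theorem 5.3 treats a fixed order $m\ge3$ with many noises.

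**Outline of the paper.**

- Section 2 introduces the discrete action and its order conditions.
- Section 3 builds a quadrature rule for the signature and completes it to a symplectic method.
- Section 4 proves the lower bounds.
- Section 5 combines the bounds, using counting estimates from Appendix A.
- Section 6 lists open questions.

## 2 Rough variational integrators

Fix $K\ge1$ and $\alpha\in(\frac13,\frac12]$. Let $\mathbf Z\in\mathcal C^\alpha_g([0,1],\mathbb R^K)$ be geometric in the sense of [HL26], that is, weakly geometric, and put $Z^0_t=t$. Step sizes $h$ are reciprocals of integers.

### 2.1 Type-II discrete action

For smooth $H_0,\dots,H_K$, the rough Hamilton's equations are
$$dq=\sum_{k=0}^K\partial_pH_k\,d\mathbf Z^k,\qquad dp=-\sum_{k=0}^K\partial_qH_k\,d\mathbf Z^k.\tag{2.1}$$
A *tableau* consists of a real $s\times s$ matrix $M$ and real weights $b_i^k$, where $1\le i\le s$ and $0\le k\le K$. Put $\mathcal H_i=\sum_kb_i^kH_k$ and consider the action
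$$\mathfrak S_d=\Big\langle p^+,q+\sum_i\xi_i\Big\rangle-\sum_i\langle P_i,\xi_i\rangle+\sum_i\mathcal H_i(Q_i,P_i),\qquad Q_i=q+\sum_jM_{ij}\xi_j .$$
For small weights it has a locally unique critical point in $(\xi,P)$. The critical value is a Type-II generating function of the symplectic map $(q,p)\mapsto(q^+,p^+)$ given by
$$\begin{aligned}Q_i&=q+\sum_jM_{ij}\,\partial_p\mathcal H_j,& q^+&=q+\sum_j\partial_p\mathcal H_j,\\ P_i&=p^++\sum_jM_{ji}\,\partial_q\mathcal H_j,& p&=p^++\sum_j\partial_q\mathcal H_j,\end{aligned}\tag{2.2}$$
where $\mathcal H_j$ is differentiated at $(Q_j,P_j)$. The RSPRK methods of [HL26] are the case $M_{ij}=a_{ij}/b_j$, $b_i^0=hb_i$ and $b_i^k=\bar b_iZ^k_{t,t+h}$ for $k\ge1$. We allow both $M$ and $b$ to depend on $\mathbf Z$ and on the step.

For an RDE $dy=\sum_kf_k(y)\,d\mathbf Z^k$, a general RK step [BB00] is
$$Y_i=y+\sum_{j,k}A^k_{ij}f_k(Y_j),\qquad y^+=y+\sum_{i,k}b_i^kf_k(Y_i).\tag{2.3}$$
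A tableau defines such a step through $A^k_{ij}=M_{ij}b_j^k$. This step is related to (2.2) in two ways. First, if
$$M+M^T=\mathbf 1\mathbf 1^T,\qquad\mathbf 1=(1,\dots,1)^T,\tag{2.4}$$
then eliminating $p^+$ from the stages shows that (2.2) is (2.3) applied to (2.1).

Second, take an adjoint system, $H_k=\langle p,f_k(q)\rangle$, and any $M$. The first line of (2.2) is then (2.3) for the forward RDE. The generating function reduces to $\langle p^+,q^+(q)\rangle$, so
$$p=(\partial q^+/\partial q)^Tp^+ .\tag{2.5}$$
This is the discrete conservation law $\langle p,\delta q\rangle=\langle p^+,\delta q^+\rangle$ of [HL26].

### 2.2 Signatures and order conditions

Order the letters as $0<1<\dots<K$. Give them *degrees* $|0|=\theta:=1/\alpha\ge2$ and $|k|=1$ for $k\ge1$. Degrees extend additively to words and to trees labelled by letters. Put $\kappa=\Lambda^\alpha$, so that
$$\sum_{k=0}^K\kappa^{-|k|}=1.\tag{2.6}$$
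Let $\mathcal A$ be the real span of all words with the shuffle product, and let $I_k:\mathcal A\to\mathcal A$ append the letter $k$. The recursion defining the product is
$$I_k\phi\cdot I_{k'}\psi=I_k(\phi\cdot I_{k'}\psi)+I_{k'}(\psi\cdot I_k\phi).\tag{2.7}$$

A *Lyndon word* is a nonempty word that is lexicographically strictly smaller than each of its nontrivial rotations. We use the following facts [Reu93, Ch. 5–6].

- Every word $w$ is uniquely a concatenation of Lyndon words $\lambda_1\ge\dots\ge\lambda_j$. If $\lambda<\mu$ are Lyndon, so is their concatenation.
- Write $x_\lambda$ for $\lambda$ as an element of $\mathcal A$, and put $u_w=x_{\lambda_1}\cdots x_{\lambda_j}$. If words are ordered by length and then lexicographically, the largest word occurring in $u_w$ is $w$. Hence $\mathcal A$ is the polynomial ring in the $x_\lambda$ (Radford's theorem).

Let $d(x)$ be the number of Lyndon words of degree at most $x$. Let $\Psi(x)$ be the number of words, or equivalently of monomials, of degree at most $x$.

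Signatures truncated at degree $m$ form a Lie group $G_m$, which the coordinates $x_\lambda$ identify with $\mathbb R^{d(m)}$. Elements of $\mathcal A$ of degree at most $m$ are thus polynomial functions on $G_m$. By Chow's theorem, every point of $G_m$ is the signature of a piecewise linear path in $\mathbb R^{K+1}$ [FV10, Ch. 7].

Write $S_{t,t+h}$ for the signature of the time augmented driver. Define $g_{t,h}\in G_m$ by
$$w(S_{t,t+h})=h^{\alpha|w|}\,w(g_{t,h}).\tag{2.8}$$
It is the signature over $[0,1]$ of $\eta\mapsto(\eta,h^{-\alpha}Z_{t+h\eta})$. This rescaling does not increase the $\alpha$-Hölder rough path norm of $\mathbf Z$, so the $g_{t,h}$ lie in a bounded set.

Let $\tau=[\tau_1,\dots,\tau_j]_k$ be the rooted tree with root label $k$ and branches $\tau_1,\dots,\tau_j$. With componentwise products in $\mathbb R^s$, define
$$\phi_\tau=I_k(\phi_{\tau_1}\cdots\phi_{\tau_j}),\quad\beta(\tau)=b^k\,\Phi(\tau_1)\cdots\Phi(\tau_j),\quad\Phi(\tau)=M\beta(\tau),\quad a(\tau)=\mathbf 1^T\beta(\tau).$$
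From now on $m\ge3$ is an integer and $n\in\{2,3,\dots,\infty\}$. A tableau has *order $(m,n)$ at $g\in G_m$* if $a(\tau)=\phi_\tau(g)$ for every tree with $|\tau|\le m$ in which each vertex has at most $n$ neighbours.

**Rate of convergence.** Let $m^+\in(m,m+1]$ be the smallest degree of a word that exceeds $m$. The following is the usual passage from order conditions to errors.

**Proposition 2.1.** *Let $(M(g),b(g))$ be continuous in $g$ and of order $(m,n)$ at every $g\in G_m$. On $[t,t+h]$, apply (2.3) with the matrix $M(g_{t,h})$ and the weights $h^{\alpha|k|}b^k(g_{t,h})$. Let the $f_k$ be smooth and, if $n<\infty$, polynomial of degree at most $n-1$. Along any solution that exists on $[0,1]$, the local error is $O(h^{\alpha m^+})$ and the largest error on the grid is $O(h^{\alpha m^+-1})$.*

*Proof.* Cut off the $f_k$ outside a large ball containing the solution. The weights are $O(h^\alpha)$ and $M$ is bounded, so for small $h$ the stage equations are solved by contraction.

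The exact increment is a sum, over trees with at most $m$ vertices, of $\phi_\tau(S_{t,t+h})$ times a normalised elementary differential, with a uniform remainder $O(h^{\alpha(m+1)})$; see [RR22, Thm. 2.10] and [FV10, Ch. 10]. Taylor expansion gives the same formula for the numerical increment, with $a(\tau)$ in place of $\phi_\tau$ [RR22, Thm. 1.2].

Both coefficients are $O(h^{\alpha|\tau|})$. If $|\tau|\le m$, either they agree, or some vertex has at least $n$ children and the elementary differential vanishes. This gives the local estimate, uniformly near the solution. The exact flow is uniformly Lipschitz [FV10, Ch. 10], so summing $1/h$ local errors gives the global estimate. Since $\alpha m^+>1$, induction on the step keeps the iterates near the solution. ∎

## 3 Variational discretisation of arbitrary order

The Gauss methods are obtained by choosing a quadrature rule and then solving linear equations for the stages [But64]. We follow this plan, with nodes in a space of signature coordinates instead of the time interval.

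To treat all $n$ together, we define a graded polynomial ring $\mathcal B$, an algebra map $\pi:\mathcal B\to\mathcal A$, and linear maps $\tilde I_k:\mathcal B\to\mathcal B$ with $\pi\tilde I_k=I_k\pi$.

- If $n=\infty$, take $\mathcal B=\mathcal A$ with its Lyndon variables, $\pi=\mathrm{id}$ and $\tilde I_k=I_k$.
- If $n<\infty$, take one independent variable $x_w$ of degree $|w|$ for each nonempty word, with $\pi x_w=w$. Let $\tilde I_k\phi$ be the unique *linear* form whose image under $\pi$ is $I_k\pi\phi$.

Factors of monomials are counted with multiplicity.

### 3.1 Quadrature for the signature

A *quadrature rule for $g\in G_m$* consists of nodes $\gamma_i$, each assigning real values to the variables of degree at most $m$, and weights $b_i\in\mathbb R^{K+1}$, such that
$$\sum_ib_i^k\,u(\gamma_i)=(I_k\pi u)(g)\tag{3.1}$$
whenever $u$ is a monomial with at most $n$ factors and $|u|+|k|\le m$.

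Fixed nodes would cost about one node per monomial. We save by using directional derivatives, since one direction carries a free parameter for every variable. This is the idea behind Terracini's lemma on secant varieties.

Let $\mathcal M$ be the set of monomials with at most $n$ factors and degree at most $m-1$. Let $\mathcal M_0$ consist of those involving only $x_1,\dots,x_K$. Let $\mathcal M_1$ consist of the quotients $v/x$, where $v\in\mathcal M\setminus\mathcal M_0$ and $x$ is a variable of largest degree in $v$. Both $\mathcal M_0$ and $\mathcal M_1$ are closed under taking divisors.

Write $e(u)$ for the exponent vector of $u$, regarded as a node. We need a standard variant of the Combinatorial Nullstellensatz [Alo99]:

> (∗) If $u$ occurs in a polynomial $\psi$ and no proper multiple of $u$ does, then $\psi(e(u'))\ne0$ for some divisor $u'$ of $u$.

Indeed, the mixed forward difference $\Delta^{e(u)}$ sends $u$ to a positive constant and annihilates monomials not divisible by $u$. So $\Delta^{e(u)}\psi(0)\ne0$, and this number is a combination of the values $\psi(e(u'))$.

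**Proposition 3.1.** *There is a quadrature rule with at most $|\mathcal M_0|+(K+1)m|\mathcal M_1|$ nodes, whose nodes and weights are polynomial in $g\in G_m$.*

*Proof.* We claim that $\phi\in\operatorname{span}\mathcal M$ is zero if $\phi$ vanishes on $e(\mathcal M_0)$ and $\nabla\phi$ vanishes on $e(\mathcal M_1)$.

Suppose that $\phi$ contains a monomial outside $\mathcal M_0$. Choose one, $v$, that is maximal under divisibility, and let $x$ be a variable of largest degree in $v$. Then $v/x\in\mathcal M_1$ occurs in $\partial\phi/\partial x$, and no proper multiple of it does. This contradicts (∗). Hence $\phi\in\operatorname{span}\mathcal M_0$, and (∗) gives $\phi=0$.

By duality, every linear functional on $\operatorname{span}\mathcal M$ can be written as
$$\phi\mapsto\sum_{u\in\mathcal M_0}c_u\,\phi(e(u))+\sum_{u\in\mathcal M_1}\zeta_u\cdot\nabla\phi(e(u)),$$
with $(c,\zeta)$ depending linearly on the functional. For each $k$, apply this to the right side of (3.1), extended by zero to the other monomials of $\mathcal M$.

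The polynomial $t\mapsto\phi(e(u)+t\zeta_u)$ has degree at most $m-1$. Its derivative at zero is therefore a fixed combination of its values at $t=0,\dots,m-1$. This uses $m$ nodes for each $u\in\mathcal M_1$ and each $k$. The nodes $e(\mathcal M_0)$ are shared by all $k$. ∎

### 3.2 Symplectic completion

Let $\mathcal W$ be the set of pairs $(u,k)$ where $u$ is a monomial with at most $n-1$ factors and $|u|+|k|\le m/2$. The next proposition shows that symplecticity and all remaining order conditions cost only $2|\mathcal W|$ further stages. Its last step is the root shifting argument of [SA91], see also [AK17] for the stochastic case.

**Proposition 3.2.** *A quadrature rule for $g$ with $s_0$ nodes yields a tableau with $s_0+2|\mathcal W|$ stages that satisfies (2.4) and has order $(m,n)$ at $g$. The tableau is polynomial in the nodes and weights.*

*Proof.* For each $(u,k)\in\mathcal W$, add two copies of the node $e(u)$, with weights plus and minus the $k$-th unit vector. This preserves (3.1). Define matrices with columns indexed by $\mathcal W$, and a vector, by
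$$W_{i,(u,k)}=b_i^k\,u(\gamma_i),\qquad V_{i,(u,k)}=(\tilde I_ku)(\gamma_i),\qquad c=W^T\mathbf 1 .$$
The rows of $W$ at the added nodes of positive weight form a square matrix that is block diagonal in $k$. Each block is invertible by (∗). Hence $W$ has a left inverse $L$ that does not depend on the original rule.

For $(u,k),(u',k')\in\mathcal W$, the monomials of $u\cdot\tilde I_{k'}u'$ have at most $n$ factors and degree at most $m-|k|$. So (3.1) gives
$$c_{(u,k)}=(I_k\pi u)(g),\qquad(W^TV)_{(u,k),(u',k')}=I_k(\pi u\cdot I_{k'}\pi u')(g).$$
By (2.7), $W^TV+V^TW=cc^T$. Thus $W^TE$ is skew-symmetric, where $E=V-\frac12\mathbf 1c^T$. Put
$$M=\tfrac12\mathbf 1\mathbf 1^T+EL-L^TE^T-L^TW^TEL .$$
The sum of the last three terms is skew-symmetric, which proves (2.4). Moreover,
$$MW=\tfrac12\mathbf 1c^T+E-L^T(E^TW+W^TE)=V .$$

Define $\tilde\phi_\tau$ by the recursion for $\phi_\tau$, with $\tilde I_k$ in place of $I_k$. Then $\pi\tilde\phi_\tau=\phi_\tau$, and $\tilde\phi_\tau$ is a linear form if $n<\infty$. By induction, $MW=V$ implies
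$$\Phi(\tau)_i=\tilde\phi_\tau(\gamma_i)$$
whenever $|\tau|\le m/2$ and each vertex has at most $n-1$ children. With (3.1), this proves the order condition for each required tree whose branches at the root all have degree at most $m/2$.

For the other trees, we use induction on the number of vertices. Let $\tau\circ\tau'$ be the tree obtained by attaching $\tau'$ to the root of $\tau$. Then $a(\tau\circ\tau')=\beta(\tau)^TM\beta(\tau')$, so (2.4) and (2.7) give
$$a(\tau\circ\tau')+a(\tau'\circ\tau)=a(\tau)a(\tau'),\qquad\phi_{\tau\circ\tau'}+\phi_{\tau'\circ\tau}=\phi_\tau\phi_{\tau'} .$$
By the induction hypothesis, the defect $a(\cdot)-\phi_{(\cdot)}(g)$ only changes sign when the root moves along an edge. Move the root into a branch carrying more than half of the total degree, as long as one exists. No move is ever reversed, so the process ends. It ends at a tree already treated, where the defect is zero. ∎

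Together, the two propositions give a variational integrator of order $(m,n)$ with
$$s\le|\mathcal M_0|+(K+1)m|\mathcal M_1|+2|\mathcal W|.\tag{3.2}$$
By (2.4), Proposition 2.1 applies to it for all smooth Hamiltonians if $n=\infty$, and for polynomial Hamiltonians of degree at most $n$ otherwise.

### 3.3 Applications to adjoint systems

If $M$ is strictly lower triangular, then on adjoint systems (2.2) is explicit forwards in $q$ and backwards in $p$.

**Corollary 3.3.** *Let $s$ be as in (3.2) with $n=\infty$. There is a method (2.2) with $(2m-1)s$ stages and strictly lower triangular $M$ with the following property. For every smooth adjoint system with prescribed $q_0$ and $p_1$, whose forward solution exists on $[0,1]$, the method satisfies (2.5) and both $q$ and $p$ converge at rate $\alpha m^+-1$.*

*Proof.* Take $m$ layers of $s$ stages, each layer with weights $b$. The first layer has zero rows, and each later layer is coupled to the preceding one through $M$. Give each stage outside the last layer a twin with the same row, opposite weights and a zero column. Only the last layer then contributes to the output.

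In layer $j$, the vector $\Phi(\tau)$ has its original value for trees with fewer than $j$ vertices. So the order is unchanged, and Proposition 2.1 applies to $q$.

It also applies to $J_t=\partial q_t/\partial q_0$, because differentiating an RK method gives the same method for the variational equation. The exact adjoint satisfies $p_t=J_t^{-T}J_1^Tp_1$, with $J_t^{-1}$ bounded. By (2.5), the discrete adjoint satisfies the same formula with the discrete Jacobians. ∎

## 4 Order barriers

We say that a family of RK steps *fails at order $m$* on an RDE with initial value $0$ if there are $\mathbf Z\in\mathcal C_g^\alpha$ and $c>0$ such that, for infinitely many $h$, every step in the family has error at least $ch^{\alpha m}$ on $[0,h]$. Here the coefficients may be chosen with full knowledge of the path and the equation. Failure on an RDE implies that the corresponding methods (2.2) fail on its adjoint system.

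### 4.1 Independent iterated integrals

The first lemma turns a count of parameters into an error bound along a single path.

**Lemma 4.1.** *Let $F=(F_j)_{j\in J}$ be homogeneous elements of $\mathcal A$ of degree at most $m$ such that $F:G_m\to\mathbb R^J$ is onto. Let $R\subset\mathbb R^J$ be the image of a polynomial map in fewer than $|J|$ variables. Suppose that $R$ is invariant under the dilations $(z_j)\mapsto(\rho^{|F_j|}z_j)$, $\rho>0$. Then there are $\mathbf Z\in\mathcal C_g^\alpha$ and $c>0$ such that*
$$\operatorname{dist}(F(S_{0,h}),R)\ge ch^{\alpha m}\quad\text{for infinitely many }h.$$

*Proof.* The components of the polynomial map are algebraically dependent, so some nonzero polynomial $\Pi$ vanishes on $R$. By Chow's theorem, $\Pi\circ F$ is nonzero at the signature of some piecewise linear path. Its value is polynomial in the increments of the segments, so these can be chosen with positive time components. After a dilation, we obtain a piecewise linear $X:[0,1]\to\mathbb R^K$ whose time augmented signature $g$ satisfies $\operatorname{dist}(F(g),R)>0$.

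Put $h_i=2^{-i^2}$ for $i\ge0$, and define $Z_0=0$ and
$$\dot Z_t=h_i^{\alpha-1}\dot X_{t/h_i},\qquad h_{i+1}<t\le h_i .$$
Then $|\dot Z_t|\le Ct^{\alpha-1}$, so the length of $Z$ on $[t,t']$ is at most $C'(t'-t)^\alpha$. Its canonical lift therefore belongs to $\mathcal C^\alpha_g$.

The derivative of $\eta\mapsto h_i^{-\alpha}Z_{h_i\eta}$ is bounded by $C\eta^{\alpha-1}$ and equals $\dot X_\eta$ for $\eta>h_{i+1}/h_i$. It thus converges to $\dot X$ in $L^1$, and $g_{0,h_i}\to g$. The claim follows from (2.8) and the invariance of $R$. ∎

We next find many independent integrals whose integrands involve few variables. Call a word *$\ell$-friable* if all its Lyndon factors have degree at most $\ell$.

Any decomposition of a word into Lyndon words becomes the Lyndon factorisation after repeatedly merging adjacent increasing pairs. Hence a word is $\ell$-friable exactly when no block of consecutive letters is a Lyndon word of degree above $\ell$. In particular, blocks of friable words are friable.

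Call $wk$ *$\ell$-critical* if $w$ is $\ell$-friable and $wk$ is not. Let $D(m,\ell)$ count the $\ell$-critical words of degree at most $m$. For $1\le\ell\le m$, let $\Gamma_\ell$ be the kernel of the projection $G_m\to G_\ell$. The following lemma is related to the Magnus embedding in group theory.

**Lemma 4.2.** *For any set $J$ of $\ell$-critical words of degree at most $m$, the map $(I_ku_w)_{wk\in J}$ sends $\Gamma_\ell$ onto $\mathbb R^J$.*

*Proof.* If $w$ is friable, then $u_w(\nu g)=u_w(g)$ for $\nu\in\Gamma_\ell$ and $g\in G_m$. At the signature of a path $X$, the value of $I_ku_w$ is $\int u_w(S_{0,t})\,dX_t^k$. Concatenating paths with signatures $\nu$ and $g$ therefore gives
$$(I_ku_w)(\nu g)=(I_ku_w)(\nu)+(I_ku_w)(g).\tag{4.1}$$
So the map is a homomorphism from the connected Lie group $\Gamma_\ell$ to $\mathbb R^J$, and its image is a linear subspace.

If the subspace is proper, a nontrivial combination $\psi$ of the $I_ku_w$ vanishes on $\Gamma_\ell$. The largest word in $I_ku_w$ is $wk$, so $\psi\neq0$ and its largest word is critical. By (4.1), however, $\psi$ factors through $G_\ell$. It is therefore a combination of monomials $u_v$ with $v$ friable, and its largest word is friable. This is a contradiction. ∎

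### 4.2 Lower bounds for Runge–Kutta methods

All our examples contain the equations for the truncated signature,
$$dy_{wk}=y_w\,d\mathbf Z^k\quad(|wk|\le\ell),\qquad y_\emptyset:=1.\tag{4.2}$$
We write $u(y)$ for the monomial $u$ evaluated at $x_\lambda=y_\lambda$. The examples are triangular, so their stage equations always have a unique solution.

**Proposition 4.3.** *If $1\le\ell\le m$ and $s\,(K+1+d(\ell))<D(m,\ell)$, then the $s$-stage steps (2.3) fail at order $m$ on an RDE with polynomial vector fields.*

*Proof.* Adjoin to (4.2) the equations $dz_{wk}=u_w(y)\,d\mathbf Z^k$ for all critical words $wk$ of degree at most $m$. The exact solution has $z_{wk}(h)=(I_ku_w)(S_{0,h})$, whereas a step produces
$$z^+_{wk}=\sum_{i=1}^sb_i^k\,u_w(Y_i).$$
The right side is polynomial in $K+1$ weights and $d(\ell)$ coordinates per stage. Let $R$ be its image as these vary freely. Multiplying $b_i^k$ by $\rho^{|k|}$ and $Y_{i,\lambda}$ by $\rho^{|\lambda|}$ shows that $R$ is invariant under dilations. Apply Lemmas 4.1 and 4.2. ∎

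Vector fields of degree $n-1$ can multiply only $n-1$ coordinates. We recover an $n$-th factor from the part of the path that follows the multiplication.

**Proposition 4.4.** *Let $2\le n<\infty$ and $\ell=(m-1)/n\ge2$, and put $d'=d(\ell)-d(\ell-1)$. If $s<(d')^{n-1}/(2\,n!)$, then the $s$-stage steps (2.3) fail at order $m$ on an RDE with polynomial vector fields of degree at most $n-1$.*

*Proof.* Let $\mathcal L$ be the set of the $d'$ Lyndon words with degree in $(\ell-1,\ell]$. Each $\lambda\in\mathcal L$ is smaller than the letter $K$, so $\lambda K$ is Lyndon, and its degree exceeds $\ell$. Let $J$ consist of the words $wK$ where $w$ has exactly $n$ Lyndon factors, all in $\mathcal L$. These words are critical, have degree at most $m$, and number at least $(d')^n/n!$.

For each product $u$ of $n-1$ variables from $\mathcal L$, adjoin to (4.2) the equations
$$dz_{u,\emptyset}=u(y)\,d\mathbf Z^K,\qquad dz_{u,vk}=z_{u,v}\,d\mathbf Z^k\quad(|vk|\le\ell).$$
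Then $z_{u,v}(h)=F_{u,v}(S_{0,h})$, where $F_{u,v}\in\mathcal A$ is obtained by appending the word $Kv$ to $u$. For a piecewise linear path $X$ in $\mathbb R^{K+1}$, Fubini's theorem gives
$$F_{u,v}(S_{0,1})=\int_0^1u(S_{0,t})\,v(S_{t,1})\,dX_t^K .$$
If $S_{0,1}\in\Gamma_\ell$, then $v(S_{t,1})=v(S_{0,t}^{-1})=\pm\bar v(S_{0,t})$. Here $\bar v$ is the reversed word, and the sign depends only on its length.

For each $wK\in J$, fix a decomposition $u_w=u\,x_\lambda$. On $\Gamma_\ell$ we then have $F_{u,\bar\lambda}=\pm I_Ku_w$. By Lemma 4.2, these $|J|$ functions map $G_m$ onto $\mathbb R^J$.

In a step (2.3), the stage vector of $z_{u,\emptyset}$ is $A^K(u(Y_i))_i$, and appending a letter $k$ multiplies it by $A^k$. Hence
$$z^+_{u,\bar\lambda}=\sum_{i=1}^sc_{i,\lambda}\,u(Y_i),$$
with $c_{i,\lambda}$ independent of $u$. The right side is polynomial in $2sd'<|J|$ parameters. Its image is invariant under dilations, as one sees by multiplying $c_{i,\lambda}$ by $\rho^{|\lambda|+1}$ and $Y_{i,\lambda}$ by $\rho^{|\lambda|}$. Apply Lemma 4.1. ∎

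The most direct extension of [HL26] would keep $M$ fixed and put the signature into the weights. This class also contains fixed compositions of RSPRK steps along a substitute piecewise linear path. It obeys a stronger barrier.

**Proposition 4.5.** *Fix an $s\times s$ matrix $M$. If $(K+1)s<d(m)$, then the steps with this matrix and arbitrary weights fail at order $m$ on an RDE with affine vector fields.*

*Proof.* Use (4.2) with $\ell=m$, and take $F=(x_\lambda)_{|\lambda|\le m}$. For $\lambda=k_1\dots k_j$, the output is $(b^{k_j})^TA^{k_{j-1}}\cdots A^{k_1}\mathbf 1$. It is polynomial in the $(K+1)s$ weights, and scales by $\rho^{|\lambda|}$ when each $b^k$ is multiplied by $\rho^{|k|}$. Apply Lemma 4.1. ∎

## 5 The least number of stages

Let $\sigma(r)$ be the least number of stages of a method (2.2) whose largest error on the grid is $O(h^r)$. This is required in every state dimension, for all smooth Hamiltonians, all $\mathbf Z\in\mathcal C^\alpha_g$, and all initial values whose solution exists on $[0,1]$. Define $\sigma_n(r)$ in the same way for polynomial Hamiltonians of degree at most $n$. Define $s(m)$ like $\sigma(r)$, but require instead an error $o(h^{\alpha m})$ after the first step.

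For a monomial $u\in\mathcal A$, let $P(u)$ be the largest degree of one of its variables, with $P(1)=0$. Both bounds are governed by the set
$$U_m=\{u:\ |u|+P(u)\le m\}.$$

**Theorem 5.1.** *Fix $K\ge1$ and $\alpha\in(\frac13,\frac12]$. There are $c,C>0$ such that*
$$c\,m^{-3}|U_m|\le s(m)\le C\,m\,|U_m|\qquad(m\ge3).$$
*As $r\to\infty$,*
$$\sigma(r)=\Lambda^r\exp\Big(-(1+o(1))\sqrt{2r\log\Lambda\,\log r}\Big).\tag{5.1}$$
*Formula (5.1) also gives the minimum over all RK methods (2.3), and the minimum over explicit methods (2.2) on adjoint systems with Type-II boundary data. In contrast, a method of rate $r\ge2$ with a fixed matrix $M$ needs at least $c\Lambda^r/r$ stages, even for Hamiltonians of degree at most two.*

*Proof.* Take $n=\infty$ in (3.2). Then
$$|\mathcal M_0|=\binom{K+m-1}{K},\qquad\mathcal M_1\subset U_m,\qquad|\mathcal W|\le\Psi(m/2).$$
By Lemmas A.1 and A.2, this method has at most $Cm|U_m|$ stages. Proposition 2.1 gives the upper bound on $s(m)$. Proposition 4.3 and Lemma A.3 give the lower bound.

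The method with $m=\lceil(r+1)/\alpha\rceil$ has rate $r$. Conversely, rate $r$ implies an error $o(h^{\alpha m})$ after one step for $m=\lceil r/\alpha\rceil-1$. In both cases $m\log\kappa=r\log\Lambda+O(1)$, so Lemma A.2 gives (5.1).

The lower bound applies to all steps (2.3) and to adjoint systems. The factor $2m-1$ in Corollary 3.3 does not affect (5.1). The last assertion follows from Proposition 4.5 and Lemma A.1. ∎

**Theorem 5.2.** *Fix $K\ge1$, $\alpha\in(\frac13,\frac12]$ and $2\le n<\infty$. There are $c,C>0$ such that, for all large $r$,*
$$c\,r^{-(n-1)}\Lambda^{(1-1/n)r}\le\sigma_n(r)\le C\,r^{n-1}\Lambda^{(1-1/n)r}.$$
*The lower bound holds for all RK methods (2.3), already on adjoint systems.*

*Proof.* A word of degree at most $x\le m$ can be cut into $n-1$ possibly empty pieces in at most $(m+1)^{n-2}$ ways. So $\mathcal B$ has at most $(m+1)^{n-2}\Psi(x)$ monomials of degree at most $x$ with at most $n-1$ factors.

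Removing the largest of at most $n$ factors removes at least a fraction $1/n$ of the degree. Therefore
$$|\mathcal M_1|\le(m+1)^{n-2}\Psi((1-1/n)m),\qquad|\mathcal W|\le(K+1)(m+1)^{n-2}\Psi(m/2).$$
Also $|\mathcal M_0|\le\binom{K+n}{K}$. By (3.2) and Lemma A.1, $Cm^{n-1}\kappa^{(1-1/n)m}$ stages suffice for order $(m,n)$.

In Proposition 4.4, Lemma A.1 gives $d'\ge c\kappa^{m/n}/m$, and the adjoint Hamiltonians have degree at most $n$. Now choose the two values of $m$ as in the preceding proof. ∎

The same estimates apply at low order when there are many noises.

**Theorem 5.3.** *Fix $m\ge3$ and $\alpha\in(\frac13,\frac12]$. As $K\to\infty$,*
$$\Big(\frac{m-1}{2m}-o(1)\Big)\frac{K^{m-1}}{(m-1)!}\le s(m)\le(1+o(1))\frac{K^{m-1}}{(m-1)!}.$$

*Proof.* Take $n=\infty$. All variables other than $x_1,\dots,x_K$ have degree at least two, so $|\mathcal M_1|\le\Psi(m-3)=O(K^{m-3})$. Moreover, $|\mathcal W|=O(K^{\lfloor m/2\rfloor})=O(K^{m-2})$. Hence $|\mathcal M_0|\sim K^{m-1}/(m-1)!$ dominates (3.2).

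The $1$-friable words are the nonincreasing words in $1,\dots,K$. Thus
$$D(m,1)\ge K\binom{K+m-2}{m-1}-\binom{K+m-1}{m}\sim\frac{m-1}{m!}K^m .$$
Proposition 4.3 gives $s(m)\ge D(m,1)/(2K+1)$. ∎

**Remark 5.1.** With $\alpha=\frac12$, the lower bounds also hold for the mean error of stochastic RK methods on Stratonovich equations with polynomial coefficients. For Brownian motion, the law of $g_{0,h}$ does not depend on $h$. By the support theorem [FV10, Ch. 13], it charges every neighbourhood of the point $g$ in Lemma 4.1, so the mean error is at least $ch^{m/2}$. For one Brownian motion with drift, $\Lambda=(3+\sqrt5)/2$.

## 6 Conclusion and future work

Signature dependent coefficients remove the order barrier of [HL26] while keeping the Type-II variational structure and the adjoint conservation law. The number of stages must grow exponentially with the rate. To the precision of Theorems 5.1 and 5.2, giving up symplecticity saves nothing, whereas letting $M$ depend on the path saves more than any power of $r$. Three questions remain.

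- **Exact counts.** The bounds on $s(m)$ differ by a factor of order $m^4$ for fixed $K$, and asymptotically by $2m/(m-1)\le3$ for large $K$.
- **Fixed state dimension.** The dimension of our examples grows with $m$, so the lower bounds do not settle the case of a fixed phase space.
- **Error constants.** Our weights are signed, and we have not bounded the coefficients in terms of $m$. Practical use would require well conditioned nodes.

## A Counting words

Here constants depend only on $K$ and $\alpha$ unless indicated. Let $\Psi(x,\ell)$ count the $\ell$-friable words of degree at most $x$.

**Lemma A.1.** *We have $\Psi(x)\asymp\kappa^x$ for $x\ge0$ and $d(x)\asymp\kappa^x/x$ for $x\ge1$. For large $x$, also $d(x)-d(x-1)\ge c\kappa^x/x$.*

*Proof.* Both $\Psi(x)+1/K$ and $\kappa^x$ satisfy $f(x)=Kf(x-1)+f(x-\theta)$ for $x\ge\theta$. They are comparable on $[0,\theta]$, and hence everywhere.

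Put $\Delta(x)=\Psi(x)-\Psi(x-1)$. Appending the letter $1$ shows that $\Delta(x-1)\le\Delta(x)$. For a suitable fixed $j$, therefore, $j\Delta(x)\ge\Psi(x)-\Psi(x-j)\ge c\kappa^x$. At most $x\Psi(x/2)$ words of degree at most $x$ are proper powers. Every other nonempty one is among the at most $x$ rotations of a Lyndon word. This proves both lower bounds on $d$.

A Lyndon word with degree in $(x/2,x]$ has at least $x/(2\theta)$ distinct rotations. Hence $d(x)\le\Psi(x/2)+2\theta\Psi(x)/x$. ∎

The next estimate is an analogue for words of the asymptotics of sums of reciprocals of largest prime factors [EIP86]. Its upper bound uses Rankin's method.

**Lemma A.2.** *As $m\to\infty$,*
$$|U_m|=\kappa^m\exp\Big(-(1+o(1))\sqrt{2m\log\kappa\,\log m}\Big).$$

*Proof.* For the upper bound, let $\ell\in[\sqrt m,\sqrt m\log m]$ be an integer. Put $y=m/\ell$ and $z=y^{1/\ell}/\kappa$, so that $z\le\kappa^{-1/2}$ for large $m$. Unique factorisation gives
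$$\Psi(x,\ell)\le z^{-x}\prod_{|\lambda|\le\ell}(1-z^{|\lambda|})^{-1}.$$
By Lemma A.1 and the convexity bound $y^{j/\ell}\le1+jy/\ell$ for $j\le\ell$, the logarithm of the product is at most $C\sum_{j\le\ell}y^{j/\ell}/j=O(y)$. Since $\log y\sim\frac12\log m$, we obtain, uniformly in $\ell$ and in $x\in[m-\ell,m]$,
$$\Psi(x,\ell)\le\kappa^x\exp\Big(-(1+o(1))\frac{m\log m}{2\ell}\Big).\tag{A.1}$$

Sort the monomials of $U_m$ by $\ell=\lceil P(u)\rceil$. Those with $\ell\le\lceil\sqrt m\rceil$ number at most $\kappa^me^{-c\sqrt m\log m}$ by (A.1). The same bound holds for those with $\ell>\sqrt m\log m$, by Lemma A.1 and $|u|\le m-\ell+1$. Each remaining $\ell$ contributes at most
$$\Psi(m-\ell+1,\ell)\le\kappa^{m+1}\exp\Big(-\ell\log\kappa-(1+o(1))\frac{m\log m}{2\ell}\Big).$$
The arithmetic–geometric mean inequality now gives the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$ and put
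$$\ell=\sqrt{\frac{m\log m}{2\log\kappa}},\qquad x=m-\ell,\qquad j=\Big\lceil\frac{x}{(1-\epsilon)\ell}\Big\rceil .$$
By Lemma A.1, the sum of $\kappa^{-|\lambda|}$ over Lyndon words with degree in $((1-\epsilon)\ell,\ell]$ is at least $c\epsilon$ for large $m$. So the sum of $\kappa^{-|w|}$ over words whose factorisation consists of $j$ such words is at least $(c\epsilon)^j/j!$.

Each of these words has degree above $x$ and at most $j\ell$ letters. It therefore has a friable prefix $v$ with $x-\theta<|v|\le x$. By (2.6), the words of a given length with prefix $v$ contribute at most $\kappa^{-|v|}$. Hence
$$(c\epsilon)^j/j!\le j\ell\,\kappa^{\theta-x}\,\Psi(x,\ell).$$
Since $|U_m|\ge\Psi(x,\ell)$, it follows that
$$\log\big(|U_m|/\kappa^m\big)\ge-\ell\log\kappa-(1+o(1))\frac{m\log m}{2(1-\epsilon)\ell}.$$
Letting $\epsilon\to0$ completes the proof. ∎

**Lemma A.3.** *For large $m$ there is an integer $\ell\in[2,m/2+1]$ such that*
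$$\frac{D(m,\ell)}{K+1+d(\ell)}\ge c\,m^{-3}|U_m| .$$

*Proof.* Every $u\in U_m\setminus\{1\}$ has $1\le P(u)\le m/2$. Choose $\ell$ so that at least $|U_m|/m$ of them satisfy $\ell-1\le P(u)<\ell$. Multiply these by each variable of degree at most $\ell-1$. The products have degree at most $m$, and each arises at most $m$ times. Hence
$$\Psi(m,\ell)\ge d(\ell-1)\,|U_m|/m^2 .$$

Let $v$ be a friable word with $\ell<|v|\le m$ that is not a proper power. One of its rotations is Lyndon, and so is not friable. Rotating one letter at a time, we reach a friable word $kw$ for which $wk$ is not friable. Its block $w$ is friable, so $wk$ is critical. A rotation class has at most $m$ members, and therefore
$$D(m,\ell)\ge\frac{\Psi(m,\ell)-\Psi(\ell)-m\Psi(m/2)}{m}\ge\frac{d(\ell-1)\,|U_m|}{m^3}-C\kappa^{m/2}.$$
By Lemma A.1, $K+1+d(\ell)\le Cd(\ell-1)$. By Lemma A.2, the last term is negligible. ∎
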